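# The Effect of the Compressor on the Privacy of Compressed Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed differentially private gradient tracking algorithm (CPGT) of Xie et al. has a limit point and a privacy bound that do not depend on the compressor. This paper asks whether its actual privacy does. We first compute the exact pure privacy level for every deterministic contractive compressor and for the usual stochastic quantizers. It equals the uncompressed level, and it is infinite when the noise decay factor is at or below an explicit threshold. Below that threshold, uncompressed messages can disclose the protected parameter exactly. Nevertheless, every compressor with a countable alphabet gives approximate privacy there, and a small random dither gives pure privacy. In dimension $d$, the best pure level among all compressors with distortion $\varphi\to0$ is then $(d/2+O(1))\ln(1/\varphi)$. Finally, for slowly decaying noise, we find the best privacy in total variation up to absolute constants.

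## 1. Introduction

In distributed optimization, agents minimize the sum of their cost functions by exchanging messages. These messages use bandwidth, and they may be overheard. Noise is commonly added to deal with the second problem, and compression is used to deal with the first.

Huang et al. (2015) obtained differential privacy by adding decaying Laplace noise to the transmitted states, and Nozari et al. (2018) identified limitations of such message perturbation. Ding et al. (2022) also perturbed the gradient tracker, which gives linear convergence together with privacy over an infinite horizon. Xie et al. (2023a) combined this design with the compression of differences used by Koloskova et al. (2019), and called the result CPGT. Later work covers nonconvex costs (Xie et al., 2023b) and local updates (Maithripala et al., 2026). The infinite-horizon guarantees of these gradient tracking methods require the noise to decay slowly enough. Where a compressor is present, it is treated as post-processing.

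In other settings, compression is known to contribute to privacy. Wang and Başar (2023) and Jin et al. (2023) use the randomness of particular quantizers. Chen et al. (2023) obtain amplification for mean estimation with a trusted server or shuffler, and Huo et al. (2025) use sparsified communication and random activation. These arguments do not apply directly to CPGT, where whatever the compressor omits stays in the next difference and is sent later. We know of no earlier result that determines the privacy of such an infinite compressed transcript, or optimizes it over all contractive compressors.

Since the limit of CPGT is the same for all compressors, any privacy gained from the compressor costs no final accuracy. We therefore ask how much can be gained. Let $q$ be the noise decay factor and $q_*$ the threshold in (4) below. The contributions are the following.

1. For a class containing Top-$k$, the $b$-bit quantizer and every deterministic contractive compressor, we find the exact pure privacy level (Theorem 1). Compression gains nothing, and the level is finite if and only if $q>q_*$. This also corrects the constant in Xie et al. (2023a).
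2. For $q<q_*$, the uncompressed algorithm has no differential privacy of any kind, whereas every compressor with a countable alphabet gives approximate privacy (Theorem 2). The proof shows that withholding a single message removes the conditions on $q$ and the stepsize from the privacy guarantee (Corollary 1).
3. A small dither in front of any compressor gives pure privacy for every $q$. For $q<q_*$, the best level over all compressors with distortion $\varphi$ grows like $\ln(1/\varphi)$, with coefficient between $d/2+1$ and $d/2+3$ (Theorem 3).
4. For slowly decaying noise, the best compressor reduces the eavesdropper's advantage by a factor of order $\sqrt{(1-\varphi)+(1-q)}$ (Theorem 4).

Section 2 formulates the problem, and Section 3 states the results. Section 4 gives a numerical example, and Section 5 concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $l_1$ norms, and $\mathbf 1$ is the all-ones vector. $\mathrm{Lap}_d(b)$ is the law on $\mathbb R^d$ with density proportional to $e^{-\|x\|_1/b}$. TV and KL denote total variation distance and relative entropy. We write $X\lesssim Y$ if $X\le AY$ for a constant $A$, whose permitted dependence is stated in each proof.

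## 2. Preliminaries and Problem Formulation

### 2.1 Distributed Optimization

A network of $n$ agents seeks to minimize $\sum_{j=1}^n f_j(x)$ over $x\in\mathbb R^d$, where only agent $j$ knows $f_j$.

**Assumption 1.** Every $f_j$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$.

### 2.2 Communication Graph

**Assumption 2.** The agents form a connected undirected graph with a doubly stochastic weight matrix $W=[w_{jl}]$. We have $w_{jl}>0$ exactly when $j=l$ or $j$ and $l$ are neighbors.

### 2.3 Compression Method

A compressor $C$ is a measurable map of an input in $\mathbb R^d$ and a random seed, with values in $\mathbb R^d$. Each call uses an independent seed.

**Assumption 3.** For some $\varphi\in[0,1)$, we have $\mathbb E\|C(v)-v\|^2\le\varphi\|v\|^2$ for all $v$.

Let $\mathcal C(\varphi)$ be the class of all such compressors.

**Definition 1.** A compressor is *norm-revealing* if there is $\tau>0$ such that, for every $v$, almost surely $C(v)=0$ or $\|C(v)\|\ge\tau\|v\|$. It is *digital* if its values lie in a fixed countable set.

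**Remark 1.** Every deterministic member of $\mathcal C(\varphi)$, such as Top-$k$, is norm-revealing with $\tau=1-\sqrt\varphi$. The $b$-bit quantizer used by Xie et al. (2023a) is norm-revealing, because its entries are integer multiples of a fixed fraction of $\|v\|$. So is *random dropping*, which returns $v$ with probability $1-\varphi$ and $0$ otherwise. Top-$k$ with entries truncated to a fixed number of significant bits is both norm-revealing and digital.

### 2.4 Differential Privacy

We use the adjacency under which CPGT was analyzed, namely Definition 1 and Assumption 4 of Xie et al. (2023a) taken together.

**Definition 2.** Function sets $\mathcal S=\{f_j\}$ and $\mathcal S'=\{f'_j\}$ satisfying Assumption 1 are *$\delta$-adjacent* if they agree except at one agent $i$, and $\nabla f_i'=\nabla f_i+c$ for a constant vector $c$ with $\|c\|\le\delta$.

The eavesdropper observes the *transcript*, which consists of all messages of all rounds. Its laws under $\mathcal S$ and $\mathcal S'$ are denoted by $\mathbb P$ and $\mathbb P'$.

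**Definition 3.** An algorithm is *$(\epsilon,\beta)$-differentially private* if $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\beta$ for all $\delta$-adjacent pairs and all transcript events $E$.

For CPGT with compressor $C$, let $\epsilon(C)\in[0,\infty]$ be the least $\epsilon$ that is valid with $\beta=0$. Let $\beta(C)$ be the least $\beta$ that is valid with $\epsilon=0$. Thus $\beta(C)=\sup\mathrm{TV}(\mathbb P,\mathbb P')$ is the eavesdropper's largest advantage in distinguishing adjacent sets.

## 3. Main Results

Assumptions 1 and 2 hold throughout, and $\delta>0$.

### 3.1 Algorithm Description

We recall CPGT, with parameters $\alpha,b_x,b_y>0$, $\gamma\in(0,1]$ and $q\in(0,1)$ common to all agents. It starts from
$$x_j(0)=0,\qquad y_j(0)=\nabla f_j(0),\qquad x_j^c(-1)=y_j^c(-1)=0.$$
In round $k\ge0$, agent $j$ draws independent noises $\eta_j^x(k)\sim\mathrm{Lap}_d(b_xq^k)$ and $\eta_j^y(k)\sim\mathrm{Lap}_d(b_yq^k)$. It computes
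$$x_j^a(k)=x_j(k)+\eta_j^x(k),\qquad x_j^c(k)=x_j^c(k-1)+C\big(x_j^a(k)-x_j^c(k-1)\big),\tag{1}$$
and likewise $y_j^a(k)$ and $y_j^c(k)$. The two outputs of $C$ are its $x$-message and its $y$-message. Put $u_j^x(k)=\gamma\sum_l w_{jl}(x_l^c(k)-x_j^c(k))$, and define $u_j^y(k)$ in the same way. The updates are
$$x_j(k+1)=x_j^a(k)+u_j^x(k)-\alpha y_j(k),\tag{2}$$
$$y_j(k+1)=y_j^a(k)+u_j^y(k)+\nabla f_j(x_j(k+1))-\nabla f_j(x_j(k)).\tag{3}$$

The transcript determines all of $x_j^c,y_j^c,u_j^x,u_j^y$. The vector $c$ of Definition 2 cancels in (3), so it enters only through $y_i(0)$.

For sufficiently small $\gamma$ and $\alpha/\gamma$, Theorem 1 of Xie et al. (2023a) gives linear convergence in mean to the point $x^\infty$ with $\sum_j\nabla f_j(x^\infty)=-\sum_{j,k}\eta_j^y(k)$. Our proofs do not use that theorem.

### 3.2 The Exact Privacy Level

Define
$$q_*=\frac{\alpha L+\sqrt{\alpha^2L^2+4\alpha L}}2,\qquad\text{so that}\quad q_*^2=\alpha L(q_*+1).\tag{4}$$
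Set $\epsilon_0=\infty$ for $q\le q_*$, and otherwise
$$\epsilon_0=\sqrt d\,\delta\Big(\frac{\alpha}{qb_x}+\frac1{b_y}\Big)\frac{q^2}{q^2-\alpha Lq-\alpha L}.\tag{5}$$

**Theorem 1.** Every compressor satisfies $\epsilon(C)\le\epsilon_0$. If $C$ satisfies Assumption 3 and is norm-revealing, then $\epsilon(C)=\epsilon_0$.

*Proof.* See Appendix A.

Thus sending one coordinate out of $d$ by Top-1 gives the same pure privacy as sending everything. The worst transcripts consist of very small messages. Such a message certifies that the whole input was small, including the coordinates that were not sent.

**Remark 2.** The upper bound follows the argument of Ding et al. (2022). Theorem 2 of Xie et al. (2023a) states (5) without the factor $\sqrt d$, and with $\alpha/b_x$ in place of $\alpha/(qb_x)$. By Theorem 1, both corrections are needed, even for the two compressors simulated there. A factor $\sqrt d$ also appears in the upper bound of Maithripala et al. (2026) for their algorithm.

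### 3.3 Approximate Privacy Below the Threshold

Define
$$\epsilon_1=\sqrt d\,\delta\Big(\frac\alpha{b_x}+\frac1{b_y}\Big),\qquad \beta_1(C)=\sup_{\|c\|\le\delta}\mathbb E\,\mathrm{TV}\big(C(\eta),C(\eta+\alpha c)\big).$$
Here $\eta\sim\mathrm{Lap}_d(b_x)$, and TV compares the conditional laws given $\eta$.

**Theorem 2.**

(i) If $q<q_*$ and $C$ is the identity, then CPGT is not $(\epsilon,\beta)$-differentially private for any $\epsilon<\infty$ and $\beta<1$.

(ii) For all $q$, $\alpha$ and $C$, CPGT is $(\epsilon_1,\beta_1(C))$-differentially private. If $C$ is digital, then $\beta_1(C)\to0$ as $\delta\to0$.

**Corollary 1.** Suppose each agent sends $0$ in place of its $x$-message of round $0$. Then CPGT is $(\epsilon_1,0)$-differentially private for all $q$, $\alpha$ and $C$.

*Proof.* See Appendix B for both statements.

**Remark 3.** We always have $\epsilon_1<\epsilon_0$. The error recursion in Lemma 1 of Xie et al. (2023a) uses Assumption 3 only from round $1$ on, so the change in Corollary 1 leaves their convergence argument intact.

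### 3.4 The Best Compressor for Pure Privacy

Corollary 1 changes the algorithm. We now keep CPGT as it is, and study
$$\epsilon^*(\varphi)=\inf_{C\in\mathcal C(\varphi)}\epsilon(C).$$
By Theorem 1, a compressor that helps must sometimes return a nonzero vector far smaller than its input.

Fix $\theta,\kappa\in(0,1/4]$. Let $U$ be uniform in the unit ball, let $U'$ be uniform on the unit sphere, and let $\Xi$ have density $g(t)\propto\min\{e^{\kappa t},e^{-(2+\kappa)t}\}$ on $\mathbb R$, all independently. Define the dither
$$D(v)=\begin{cases}v+\sqrt\theta\,\|v\|U&\text{with probability }1-\theta,\\ e^{\Xi}\|v\|U'&\text{with probability }\theta.\end{cases}$$
Direct integration gives $\mathbb Ee^{2\Xi}=1$, so $D\in\mathcal C(3\theta)$. If $C\in\mathcal C(\varphi)$, Minkowski's inequality shows that $C\circ D$ satisfies Assumption 3 with constant $(\sqrt\varphi+2\sqrt{3\theta})^2$, whenever this is below one.

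**Theorem 3.**

(i) For all $q$, $\alpha$ and $C$,
$$\epsilon(C\circ D)\le\Big(\frac d2+3+3\kappa\Big)\ln\frac1\theta+A,$$
where $A<\infty$ depends only on $d,\kappa,\alpha,\mu,L,\delta,b_x,b_y,q$.

(ii) If $q<q_*$ and $\gamma\le1/2$, then
$$\frac d2+1\le\liminf_{\varphi\to0}\frac{\epsilon^*(\varphi)}{\ln(1/\varphi)}\le\limsup_{\varphi\to0}\frac{\epsilon^*(\varphi)}{\ln(1/\varphi)}\le\frac d2+3.$$

*Proof.* See Appendix C.

**Remark 4.** Describing a point of the unit ball with squared error $\varphi$ takes about $\frac d2\ln(1/\varphi)$ nats. So, below the threshold, the best privacy loss of the entire infinite transcript is roughly the information in one message. Mixing an accurate output with a rare uninformative one is familiar from randomized response and staircase mechanisms (Geng et al., 2015). Here the rare output must also cover all scales. The lower bound ends with a packing argument in the style of Hardt and Talwar (2010), applied to rare transcripts on which the whole network decays as fast as the noise.

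### 3.5 The Best Compressor in Total Variation

For $q$ near one, many rounds of noise accumulate in $x^\infty$. Compression lets the later noise contribute to privacy as well.

**Theorem 4.** There are absolute constants $\tau_0,A_1,A_2>0$ with the following property. Suppose that
$$q\ge\tfrac12,\qquad \mu b_x\le b_y\le Lb_x,\qquad \max\{\gamma,\alpha L\}\le\tau_0(1-\varphi),$$
and put
$$\beta_0=\min\Big\{1,\ \frac{\delta}{b_y}\sqrt{(1-\varphi)+(1-q)}\Big\}.$$
Then every $C\in\mathcal C(\varphi)$ has $\beta(C)\ge A_1\beta_0$, and random dropping has $\beta(C)\le A_2\beta_0$.

*Proof.* See Appendix D.

**Remark 5.** The convergence conditions of Xie et al. (2023a) already require $\gamma$ and $\alpha L$ to be $O(1-\varphi)$ as $\varphi\to1$. Without compression ($\varphi=0$), the advantage is of order $\min\{1,\delta/b_y\}$. Random dropping can therefore reduce $\beta(C)$ by an arbitrarily large factor, while by Theorem 1 it leaves $\epsilon(C)$ unchanged. The upper bound spreads a shift over unobserved rounds, an idea from privacy amplification by iteration (Feldman et al., 2018). The lower bound uses Assouad's hypercube method (see Tsybakov, 2009).

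## 4. Numerical Example

The following values are evaluations of the formulas above, not simulation results. Take $d=10$, $\delta=L=1$, $\alpha=0.1$ and $b_x=b_y=5$, so that $q_*\approx0.370$.

| $q$ | 0.18 | 0.34 | 0.42 | 0.50 | 0.90 |
|---|---|---|---|---|---|
| Level stated in Xie et al. (2023a) | none | none | 1.13 | 0.55 | 0.29 |
| Exact level with Top-$k$, $b$ bits or no compression | $\infty$ | $\infty$ | 4.02 | 1.90 | 0.92 |
| Bound of Corollary 1 | 0.70 | 0.70 | 0.70 | 0.70 | 0.70 |

At $q=0.18$ without compression, the mean error of the attack in Appendix B is multiplied by $q/q_*\approx0.49$ in each round.

## 5. Conclusion

The privacy of CPGT depends on its compressor, although its limit does not. Norm-revealing compressors leave the pure level unchanged. Digital compressors and a small dither give privacy where the uncompressed algorithm has none, and random dropping is order-optimal in total variation under the conditions of Theorem 4. We have not determined the exact coefficient in Theorem 3(ii), the growth of $\epsilon^*(\varphi)$ at $q=q_*$, or the approximate privacy of unrounded Top-$k$ below the threshold.

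## Appendix A. The Proof of Theorem 1

### A.1 Supporting Lemma

Let $p_{-1}=0$, $p_0=1$ and $p_{k+1}=\alpha L(p_k+p_{k-1})$. By (4) and induction, $p_k\le q_*^k$. The other characteristic root is smaller than $q_*$ in modulus, and $p_k/q_*^k$ has a positive limit. The generating function is $\sum_kp_kt^k=(1-\alpha Lt-\alpha Lt^2)^{-1}$. Hence, for every $q$,
$$\epsilon_0=\sqrt d\,\delta\sum_{k\ge0}q^{-k}\Big(\frac{\alpha p_{k-1}}{b_x}+\frac{p_k}{b_y}\Big).\tag{A.1}$$

The *record* consists of the messages together with all noisy states $x_j^a,y_j^a$. By (2) and (3), the record before round $k$ determines the states of round $k$ under either function set. For a common record, these states agree at agents $j\ne i$. Write $\Delta x(k)=x_i'(k)-x_i(k)$ and $\Delta y(k)=y_i'(k)-y_i(k)$.

**Lemma 1.** We have $\|\Delta x(k)\|\le\alpha p_{k-1}\|c\|$ and $\|\Delta y(k)\|\le p_k\|c\|$. If $f_i=\frac L2\|x\|^2$, then $\Delta x(k)=(-1)^k\alpha p_{k-1}c$ and $\Delta y(k)=(-1)^kp_kc$.

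*Proof.* Initially $\Delta x(0)=0$ and $\Delta y(0)=c$. Put $e(k)=\nabla f_i(x_i'(k))-\nabla f_i(x_i(k))$. Then
$$\Delta x(k+1)=-\alpha\Delta y(k),\qquad \Delta y(k+1)=e(k+1)-e(k).$$
In general $\|e(k)\|\le L\|\Delta x(k)\|$, and in the quadratic case $e(k)=L\Delta x(k)$. Both claims follow by induction. ∎

### A.2 Proof of Theorem 1

Given the earlier record, the noisy states of round $k$ are Laplace variables centered at the current states. Given these as well, the messages have the same law under both function sets. The log-likelihood ratio of $\mathcal S$ to $\mathcal S'$ for the record through round $K$ is therefore
$$\sum_{k=0}^K\left(\frac{\|\eta_i^x(k)-\Delta x(k)\|_1-\|\eta_i^x(k)\|_1}{b_xq^k}+\frac{\|\eta_i^y(k)-\Delta y(k)\|_1-\|\eta_i^y(k)\|_1}{b_yq^k}\right),\tag{A.2}$$
where the noises are computed from the record under $\mathcal S$.

(a) *Upper bound.* By Lemma 1, (A.1) and $\|\cdot\|_1\le\sqrt d\|\cdot\|$, the sum (A.2) is at most $\epsilon_0$. The privacy inequality follows for events involving finitely many rounds, and then for all events by the monotone class theorem.

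(b) *Lower bound.* Take $f_j=\frac L2\|x\|^2$ for all $j$, and $c=\delta\mathbf 1/\sqrt d$. Fix $K$. Let $E_r$ be the transcript event that every message through round $K$ has norm in $(0,r]$.

For $0<\|v\|<r/2$, Markov's inequality gives $\|C(v)-v\|<\|v\|$ with probability at least $1-\varphi$. In that case $0<\|C(v)\|<r$. The noises have positive densities, so $E_r$ has positive probability under both function sets.

On $E_r$, every compressor input through round $K$ has norm at most $r/\tau$. By (1), all noisy states are then $O(r)$, uniformly on $E_r$, as $r\to0$. Under $\mathcal S$ the states are linear functions of the record, so the states and the noises are $O(r)$ too. Lemma 1 and (A.2) give
$$\ln\frac{\mathbb P(E_r)}{\mathbb P'(E_r)}\ge\sqrt d\,\delta\sum_{k=0}^Kq^{-k}\Big(\frac{\alpha p_{k-1}}{b_x}+\frac{p_k}{b_y}\Big)-O(r).$$
Let $r\to0$ and then $K\to\infty$. ∎

## Appendix B. The Proofs of Theorem 2 and Corollary 1

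### B.1 Supporting Lemma

Let $\mathcal S_c$ be the function set with $f_i=\frac L2\|x\|^2+c^Tx$ and $f_j=\frac L2\|x\|^2$ for $j\ne i$. Put
$$\ell(k)=y_i(k)+\Big(\frac{q_*}\alpha-L\Big)x_i(k),\qquad \zeta(k)=y_i^a(k)+u_i^y(k)+\frac{q_*}\alpha\big(x_i^a(k)+u_i^x(k)\big).$$

**Lemma 2.** Under $\mathcal S_c$, for every compressor and every $K$,
$$c=(-q_*)^{-K}\ell(K)-\sum_{k<K}(-q_*)^{-k-1}\zeta(k).\tag{B.1}$$

*Proof.* Equations (2) and (3) give $\ell(k+1)=\zeta(k)-q_*y_i(k)-Lx_i(k)$. By (4), this equals $\zeta(k)-q_*\ell(k)$. Iterate from $\ell(0)=c$. ∎

This recovery of an initial condition is analogous to the decoding of feedback codes built from unstable systems (Elia, 2004).

### B.2 Proof of Theorem 2

(i) Without compression, the transcript determines the noisy states. In (B.1), replace $\ell(K)$ by $y_i^a(K)+(q_*/\alpha-L)x_i^a(K)$. The resulting estimate of $c$ has mean error $O((q/q_*)^K)$. These errors are summable, so the estimates converge to $c$ almost surely. The transcript laws for distinct $c$ are therefore mutually singular.

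(ii) Consider any adjacent pair. Let $\widetilde{\mathbb P}$ be the transcript law of a run on $\mathcal S$ in which the first $x$-message of agent $i$ is $C(x_i^a(0)+\alpha c)$, with all other rules unchanged. Only the conditional law of this one message has changed, so
$$\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le\beta_1(C).$$

Now run CPGT on $\mathcal S'$ with the first noises of agent $i$ replaced by $\eta_i^x(0)+\alpha c$ and $\eta_i^y(0)-c$. Its first noisy states are $x_i^a(0)+\alpha c$ and $y_i^a(0)$, so its messages are those of the modified run. The extra $\alpha c$ cancels in (2). Hence the two runs have the same states in round $1$, and they agree from then on.

Shifting the two noises changes their joint density by a factor of at most $e^{\epsilon_1}$. Thus $\widetilde{\mathbb P}\le e^{\epsilon_1}\mathbb P'$, which proves the privacy claim.

For digital $C$, let $\pi_m(v)$ be the probability that $C(v)=m$. The expectation in the definition of $\beta_1(C)$ is
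$$\sum_m\mathbb E\big(\pi_m(\eta)-\pi_m(\eta+\alpha c)\big)_+.$$
Each term tends to zero as $c\to0$, because $\pi_m$ is bounded and translation is continuous in $L^1_{\rm loc}$. The terms are dominated by $\mathbb E\pi_m(\eta)$, which sum to one. Dominated convergence completes the proof. ∎

### B.3 Proof of Corollary 1

If the first $x$-message is always $0$, then $\widetilde{\mathbb P}=\mathbb P$ in the preceding argument. ∎

## Appendix C. The Proof of Theorem 3

### C.1 The Upper Bound

In this subsection, constants depend only on the parameters listed in Theorem 3(i).

(a) *The density of the dither.* For nonzero $m$ and $v$, let $\pi(m|v)$ be the density of $D(v)$ at $m$, and put $G_m(v)=g(\ln(\|m\|/\|v\|))$. The second branch of $D$ has density proportional to $\|m\|^{-d}G_m(v)$. The first has density proportional to $\theta^{-d/2}\|v\|^{-d}$ on a set where $\|m\|/\|v\|\in[1/2,3/2]$. Therefore
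$$\theta\,G_m(v)\lesssim\|m\|^d\pi(m|v)\lesssim\theta^{-d/2}G_m(v).\tag{C.1}$$
The slopes of $\ln g$ are $\kappa$ and $-(2+\kappa)$, so
$$\frac{G_m(v')}{G_m(v)}\le\max\left\{\Big(\frac{\|v'\|}{\|v\|}\Big)^{2+\kappa},\Big(\frac{\|v\|}{\|v'\|}\Big)^{\kappa}\right\}.\tag{C.2}$$

(b) *Reduction to two rounds.* Condition on the randomness of the other agents and on the seeds of the outer compressor $C$. Give the eavesdropper the four outputs of $D$ at agent $i$ in rounds $0$ and $1$, together with $y_i^a(0)$, $x_i(2)$ and $y_i(2)$. Given these variables, the transcript has the same law under $\mathcal S$ and $\mathcal S'$. It suffices to compare their densities.

The joint density of the four noisy states and the four outputs of $D$ is a product of four Laplace densities and four factors $\pi$. Fix the outputs. This fixes all messages of rounds $0$ and $1$. Put $w=x_i(1)$ and change variables by
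$$\big(x_i^a(0),y_i^a(0),x_i^a(1),y_i^a(1)\big)\mapsto\big(w,y_i^a(0),x_i(2),y_i(2)\big).$$
Each new variable is the old one plus a function of the preceding ones, so Lebesgue measure is preserved.

Fix the last three new variables. By (2) and (3), the inputs of $D$ for the first $x$-message and for the two messages of round $1$ have the form
$$v_1=w-w_1,\qquad v_2=\alpha\big(\nabla f_i(w)-\nabla f_i(w_2)\big),\qquad v_3=\nabla f_i(w)-\nabla f_i(w_3).$$
Here $w_1,w_2,w_3$ do not depend on $w$, and we have used that $\nabla f_i$ is onto. Under $\mathcal S'$, the only change in these inputs is that $w_1$ becomes $w_1'=w_1-\alpha c$.

The factor $\pi$ for the first $y$-message is common to both function sets and does not depend on $w$. After dropping it, the two densities are $\int F\,dw$ and $\int F'\,dw$, where
$$F(w)=\rho(w)\prod_{l=1}^3\pi(m_l|v_l(w)),$$
$\rho$ is the product of the Laplace factors, and $F'$ is defined likewise.

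Put $\varrho=\alpha\delta$. All four noises are Lipschitz functions of $(w,c)$, so $\rho'(w)\lesssim\rho(w_0)$ whenever $\|w-w_0\|\le4\varrho$. By Assumption 1 and (C.2), $G_{m_l}(v_l(w))$ is within constant factors of $G_{m_l}(w-w_l)$.

(c) *Comparison of the integrals.* Let $Q$ be the union of the balls of radius $\theta\varrho$ about $w_1$ and $w_1'$. Outside $Q$, the distances to these two points differ by a factor of at most $1+1/\theta$. By (C.1) and (C.2),
$$F'(w)\lesssim\theta^{-d/2-1}\,\theta^{-2-\kappa}F(w),\qquad w\notin Q.\tag{C.3}$$

Let $B\supset Q$ be the ball of radius $2\varrho$ about $w_1$. Let $B_0$ consist of the points of $B$ at distance at least $\varrho/4$ from each of $w_1,w_1',w_2,w_3$. It has at least a fraction $1-4\cdot8^{-d}\ge1/2$ of the volume of $B$.

Take $w\in B$, $w_0\in B_0$, and any one $z$ of the four centers. Then
$$\frac{\|w-z\|}{\|w_0-z\|}\le17,\qquad \frac{\|w_0-z\|}{\|w-z\|}\le1+\frac{4\varrho}{\|w-z\|}.$$
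Moreover, $\|w_0-w_1\|$ and $\|w_0-w_1'\|$ both lie in $[\varrho/4,3\varrho]$. Applying (C.1) and (C.2) to all three factors gives
$$F'(w)\lesssim\theta^{-3d/2-3}F(w_0)\prod_{z\in\{w_1',w_2,w_3\}}\big(1+\|w-z\|^{-\kappa}\big).$$
Since $3\kappa<d$, Hölder's inequality bounds the integral of this product over $Q$ by a constant times $\theta^{d-3\kappa}$, wherever the centers lie. Integrating over $w\in Q$ and averaging over $w_0\in B_0$, we obtain
$$\int_QF'\lesssim\theta^{-d/2-3-3\kappa}\int F.$$

Together with (C.3) and the symmetry of adjacency, this proves (i). For the upper bound in (ii), take $C$ to be the identity and $\theta=\varphi/3$, and note that $\kappa$ is arbitrary. ∎

### C.2 Supporting Lemma for the Lower Bound

Consider the function sets $\mathcal S_c$ with $\|c\|\le\delta$, and any $C\in\mathcal C(\varphi)$. Stack the variables of all agents, and define
$$Y_k=q^{-k}(x,y)(k),\qquad N_k=q^{-k}(\eta^x,\eta^y)(k),\qquad Z_k=q^{-k}(x^c,y^c)(k),$$
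and $S_k=Z_k-Y_k-N_k$. Then $Z_k$ is observed, $Z_{-1}=0$, and $\|Y_0\|=\|c\|$. The $N_k$ are independent copies of one Laplace vector $N$. Equations (2) and (3) become
$$Y_{k+1}=\Phi Y_k+\Gamma N_k+\Psi S_k$$
for fixed matrices $\Phi,\Gamma,\Psi$. The matrix $\Gamma$ is block triangular, with diagonal blocks $q^{-1}((1-\gamma)I+\gamma W)\otimes I$. These blocks are strictly diagonally dominant for $\gamma\le1/2$, so $\Gamma$ is invertible.

Let $\mathbb E_k$ denote expectation given everything before round $k$. Assumption 3 gives
$$\mathbb E_k\big[\|S_k\|^2\,\big|\,N_k\big]\le\varphi\,\|Y_k+N_k-Z_{k-1}/q\|^2.\tag{C.4}$$

Put $r=\sqrt\varphi\,\ln(1/\varphi)$. For a radius $R$ and a horizon $K$, define the weights
$$\chi_k=e^{-\|Z_k\|}1\{\|Z_k\|\le R\},\qquad \chi_k^-=\chi_k\,1\{\|S_k\|\le r,\ \|N_k\|\le R\},$$
and let $\Pi=\prod_{k=0}^K\chi_k$ and $\Pi^-=\prod_{k=0}^K\chi_k^-$. The weight $\Pi$ is a function of the transcript, and $0\le\Pi^-\le\Pi\le1$.

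**Lemma 3.** Fix $\vartheta\in(0,1/4]$ and $s>0$, and let $E_k=\{\|S_k\|\ge s\}\cup\{\|N_k\|\ge r^{-1/2}\}$. There is $R$ such that, for all sufficiently small $\varphi$ and all $K$,
$$\mathbb E\,\Pi^-\gtrsim(1-\vartheta)^KH_K,\qquad \mathbb E[\Pi\,1_{E_k}]\lesssim\varphi\,(1+\vartheta)^KH_K\quad(0\le k\le K).$$
Here $H_K>0$ does not depend on $c$ or $C$, and the implied constants do not depend on $c,C,\varphi,k,K$.

*Proof.* (a) *The uncompressed system.* Define $h_{K+1}=1$ and
$$h_k(y)=\mathbb E\big[e^{-\|y+N\|}h_{k+1}(\Phi y+\Gamma N)\big].$$
Write $\bar h_k=h_k(0)$ and $H_K=\bar h_0$.

Take $\Phi y+\Gamma N$ as the variable of integration. Then $y$ appears only in a kernel whose logarithm is Lipschitz in $y$. Hence $\ln h_k$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $k$ and $K$. It follows that $\bar h_k\ge\lambda\bar h_{k+1}$, where $\lambda=\mathbb Ee^{-\|N\|-\Lambda\|\Gamma N\|}\in(0,1)$.

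Choose $R_0\ge\delta$ such that $\mathbb Ee^{-\|y+N\|}\le\lambda/4$ for $\|y\|>R_0$, and put $M=e^{\Lambda R_0}$. Then
$$h_k(y)\ge\bar h_k/M\quad(\|y\|\le R_0),\qquad h_k(y)\le M\bar h_k\quad(\text{all }y).\tag{C.5}$$
For $\|y\|\le R_0$, both bounds follow from the Lipschitz property. For larger $y$, backward induction gives $h_k(y)\le(\lambda/4)M\bar h_{k+1}\le M\bar h_k$.

(b) *One compressed round.* Let $\psi$ be $\Lambda$-Lipschitz with values in $[0,1]$, and let $\chi$ be either $\chi_k$ or $\chi_k^-$. We claim that, on $\{\|Z_{k-1}\|\le R\}$,
$$\Big|\mathbb E_k[\chi\,\psi(Y_{k+1})]-\mathbb E_k\big[e^{-\|Y_k+N_k\|}\psi(\Phi Y_k+\Gamma N_k)\big]\Big|\le\varsigma,\tag{C.6}$$
where $\varsigma$ can be made arbitrarily small by taking first $R$ large and then $\varphi$ small. Condition on $N_k$ and distinguish two cases.

- If $\|Y_k+N_k\|>2R$, the second integrand is at most $e^{-2R}$. The first vanishes unless $\|S_k\|\ge\|Y_k+N_k\|/2$, which has probability $O(\varphi)$ by (C.4).
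- If $\|Y_k+N_k\|\le2R$, then $\|S_k\|>r$ has probability $O(R^2\varphi/r^2)$, which tends to zero with $\varphi$. When $\|S_k\|\le r$ and $\|N_k\|\le R$, the integrands differ by at most $e^{-R}+O(r)$.

Finally, the probability of $\|N_k\|>R$ tends to zero as $R\to\infty$. This proves (C.6).

(c) *Iteration.* Put $t=\vartheta\lambda/M$, and arrange that $\varsigma\le t\lambda/(4M)$. Apply (C.6) to $\psi=h_{k+1}/(M\bar h_{k+1})$ to get
$$\big|\mathbb E_k[\chi\,h_{k+1}(Y_{k+1})]-h_k(Y_k)\big|\le t\bar h_k/4.$$
We also have
$$\bar h_{k+1}\mathbb E_k\chi\le\bar h_k/2+(M/\lambda)h_k(Y_k).$$
For $\|Y_k\|>R_0$ this follows from (C.6) with $\psi=1$. Otherwise it follows from $\chi\le1$ and (C.5).

Set $V_k^\pm=h_k(Y_k)\pm t\bar h_k$. Since $\vartheta\le1/4$, the last two displays give
$$\mathbb E_k[\chi_kV_{k+1}^+]\le(1+\vartheta)V_k^+,\qquad \mathbb E_k[\chi_k^-V_{k+1}^-]\ge(1-\vartheta)V_k^-.\tag{C.7}$$
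These can be iterated, because the earlier weights are nonnegative and vanish unless $\|Z_{k-1}\|\le R$. We have $V_{K+1}^-\le1$, and $V_0^-\ge3\bar h_0/(4M)$ by (C.5). The first assertion follows.

For the second assertion, suppose that $\|Z_{k-1}\|,\|Z_k\|\le R$ and $\|S_k\|\ge s$. Then
$$\|Y_k+N_k-Z_{k-1}/q\|\le\|S_k\|+R+R/q\lesssim\|S_k\|.$$
By (C.4), this event has conditional probability $\lesssim\varphi$. The event $\|N_k\|\ge r^{-1/2}$ also has probability $\lesssim\varphi$, since $N$ has exponential tails. Using $V_{k+1}^+\lesssim\bar h_k\le V_k^+/t$, we obtain
$$\mathbb E_k[\chi_k1_{E_k}V_{k+1}^+]\lesssim\varphi V_k^+.$$
Use this in round $k$ and (C.7) in all other rounds, together with $V_{K+1}^+\ge1$ and $V_0^+\lesssim\bar h_0$. ∎

### C.3 The Lower Bound

Take $K=\lceil\ln(1/r)/\ln(q_*/q)\rceil$, so that $(q/q_*)^K\le r$. Let $\zeta^c(k)$ be $\zeta(k)$ with $x_i^c,y_i^c$ in place of $x_i^a,y_i^a$. The estimate
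$$\hat c=-\sum_{k<K}(-q_*)^{-k-1}\zeta^c(k)$$
is a function of the transcript. By Lemma 2, $q<q_*$ and $Y_K=Z_K-N_K-S_K$,
$$\|\hat c-c\|\le A_3\Big(\max_{k\le K}\|S_k\|+r\|Z_K\|+r\|N_K\|\Big),$$
where $A_3$ depends only on $\alpha,L,q$.

Fix $\vartheta$, and apply Lemma 3 with $s=\delta/(8A_3)$. For small $\varphi$ we have two implications.

- If $\Pi^->0$, then $\|\hat c-c\|\le A_4r$, where $A_4=A_3(1+2R)$.
- If $c=0$, $\Pi>0$ and no $E_k$ occurs, then $\|\hat c\|<\delta/4$.

Choose a set $\mathcal N$ of $\gtrsim r^{-d}$ points in the shell $\delta/2\le\|c\|\le\delta$, with mutual distances greater than $2A_4r$. The events $\{\|\hat c-c\|\le A_4r\}$ for $c\in\mathcal N$ are disjoint, and for small $\varphi$ they imply $\|\hat c\|\ge\delta/4$. Write $\mathbb E^c$ for expectation under $\mathcal S_c$. Each $\mathcal S_c$ is adjacent to $\mathcal S_0$, so
$$\sum_{c\in\mathcal N}\mathbb E^c\Pi^-\le\sum_{c\in\mathcal N}\mathbb E^c\big[\Pi\,1\{\|\hat c-c\|\le A_4r\}\big]\le e^{\epsilon(C)}\sum_{k=0}^K\mathbb E^0[\Pi\,1_{E_k}].$$
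Lemma 3 now gives, uniformly over $C\in\mathcal C(\varphi)$,
$$e^{\epsilon(C)}\gtrsim\frac{r^{-d}}{(K+1)\varphi}\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^K.$$
Here $\ln(1/r)\sim\frac12\ln(1/\varphi)$, and $K=O(\ln(1/\varphi))$ independently of $\vartheta$. Take logarithms, divide by $\ln(1/\varphi)$, and let $\varphi\to0$ and then $\vartheta\to0$. This gives the lower bound $d/2+1$. ∎

## Appendix D. The Proof of Theorem 4

All constants in this appendix are absolute. Put $\omega=1-\varphi$ and $\nu=\omega+1-q$.

### D.1 The Upper Bound

Shifting a scalar Laplace law of scale $b$ by $s$ gives relative entropy $e^{-|s|/b}+|s|/b-1\le s^2/(2b^2)$. Shifting $\mathrm{Lap}_d(b)$ by $v$ therefore gives at most $\|v\|^2/(2b^2)$. Note also that $\alpha/b_x\le\alpha L/b_y\le\omega/b_y$.

Let $C$ be random dropping, and condition on which messages are dropped. Let $T$ be the number of initial rounds in which both messages of agent $i$ are dropped. Put $m=\lceil1/\nu\rceil$ and $t=\min\{T,m\}$.

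Suppose first that $t\ge1$. In the run on $\mathcal S'$, for each $k<t$, add $-c/t$ to $\eta_i^y(k)$ and $\alpha(1-k/t)c$ to $\eta_i^x(k)$. Agent $i$ sends only zeros in these rounds. By induction in (2) and (3),
$$x_i'(k)=x_i(k),\qquad y_i'(k)=y_i(k)+(1-k/t)c,\qquad k\le t.$$
The two runs thus have the same transcript. We have $q^{t-1}\ge q^{1/(1-q)}\ge1/4$ and $\omega t\le2$. The relative entropy of the noise shift is therefore
$$\lesssim\delta^2\Big(\frac1{tb_y^2}+\frac{\alpha^2t}{b_x^2}\Big)\lesssim\frac{\delta^2}{tb_y^2}.$$

Suppose next that $t=0$. For small $\tau_0$ we have $q_*\le1/4$. The chain rule for the record, Lemma 1 and $p_k\le4^{-k}$ give $\mathrm{KL}\lesssim\delta^2/b_y^2$, uniformly in the horizon.

Each value of $T$ has probability at most $1-\varphi^2\le2\omega$. Applying Pinsker's inequality and averaging over the dropped messages, we obtain
$$\beta(C)\lesssim\frac\delta{b_y}\Big(\omega\sum_{t=0}^{m-1}\frac1{\sqrt{\max\{1,t\}}}+\frac1{\sqrt m}\Big)\lesssim\frac\delta{b_y}\sqrt\nu.$$
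Also $\beta(C)\le1$. ∎

### D.2 The Lower Bound

(a) *An estimate of the linear term.* Take $f_j=\frac\mu2\|x\|^2$ for $j\ne i$ and $f_i=\frac\mu2\|x\|^2+c^Tx$, now with arbitrary $c\in\mathbb R^d$. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Let $z_j=(\mu x_j,y_j)$, define $z_j^a$ and $z_j^c$ likewise, and put $\sigma_j=z_j^c-z_j^a$. Set
$$K=\lceil10/\omega\rceil,\qquad V=\frac{d\,b_y^2}{\nu},\qquad M=\max_{j,\ k\le K}\big(|z_j(k)|_2+|z_j^c(k)|_2\big)<\infty.$$
Then $d\,b_y^2\sum_{k\le K}q^{2k}\lesssim V$. Equations (2) and (3) read
$$z_j(k+1)=z_j(k)+\big(\mu\eta_j^x(k),\ \eta_j^y(k)+\mu\eta_j^x(k)\big)+e_j(k),$$
where $|e_j(k)|_2\lesssim(\gamma+\alpha\mu)M\lesssim\tau_0\omega M$ for $k\le K$. The noises are independent and centered, and $\mu b_x\le b_y$. Hence, for $k\le K$,
$$|z_j(k)-z_j(0)|_2+|z_j^a(k)-z_j(0)|_2\lesssim\sqrt V+\tau_0M.\tag{D.1}$$

For $k\ge1$, the scaled compressor input is
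$$z_j^a(k)-z_j^c(k-1)=-\sigma_j(k-1)+\big(\mu\eta_j^x(k),\ \eta_j^y(k)+\mu\eta_j^x(k-1)\big)+e_j(k-1).$$
The first two terms on the right are orthogonal in mean square. Indeed, the noises of round $k$ are independent of the past, and $\eta_j^x(k-1)$ is independent of the $y$-component of $\sigma_j(k-1)$.

Apply Assumption 3 and Young's inequality with parameter $\omega/2$. Since $\varphi(1+\omega/2)\le1-\omega/2$,
$$|\sigma_j(k)|_2^2\le(1-\omega/2)|\sigma_j(k-1)|_2^2+O\big(d\,b_y^2q^{2(k-1)}+\tau_0^2\omega M^2\big).$$
Also $|\sigma_j(0)|_2^2\le\|c\|^2+O(d\,b_y^2)$. Therefore
$$|\sigma_j(k)|_2\le e^{-\omega k/4}\|c\|+O\big(\sqrt V+\tau_0M\big).\tag{D.2}$$

By (D.1) and (D.2), $M\le3\|c\|+O(\sqrt V+\tau_0M)$. For small $\tau_0$ this gives $M\lesssim\|c\|+\sqrt V$. Now use $y_i(0)=c$ and $e^{-\omega K/4}<1/8$. After decreasing $\tau_0$ if necessary, the same two bounds give
$$|y_i^c(K)-c|_2\le\tfrac14\|c\|+A_5\sqrt V\tag{D.3}$$
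for an absolute constant $A_5$.

(b) *From estimation to testing.* Let $R=4A_5b_y/\sqrt\nu$, and let $c$ range over $\{-R,R\}^d$. By (D.3), the observed vector $y_i^c(K)$ has mean squared error at most $dR^2/4$. Guess each coordinate of $c$ from the sign of the corresponding coordinate of $y_i^c(K)$. Each wrong guess contributes at least $R^2$ to the squared error, so at most $d/4$ guesses are wrong in expectation.

Averaging over vertices and coordinates, we find an edge of the cube whose two error probabilities sum to at most $1/2$. The transcript laws at its ends are at TV distance at least $1/2$. Divide this edge into $\lceil2R/\delta\rceil$ adjacent steps. The triangle inequality gives
$$\beta(C)\ge\frac1{2\lceil2R/\delta\rceil}\gtrsim\beta_0.\qquad∎$$

## References

Chen, W.-N., Song, D., Özgür, A., and Kairouz, P. (2023). Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. arXiv:2304.01541.

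Ding, T., Zhu, S., He, J., Chen, C., and Guan, X. (2022). Differentially private distributed optimization via state and direction perturbation in multiagent systems. *IEEE Transactions on Automatic Control*, 67(2).

Elia, N. (2004). When Bode meets Shannon: Control-oriented feedback communication schemes. *IEEE Transactions on Automatic Control*, 49(9).

Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. (2018). Privacy amplification by iteration. In *IEEE Symposium on Foundations of Computer Science*.

Geng, Q., Kairouz, P., Oh, S., and Viswanath, P. (2015). The staircase mechanism in differential privacy. *IEEE Journal of Selected Topics in Signal Processing*, 9(7).

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. In *ACM Symposium on Theory of Computing*.

Huang, Z., Mitra, S., and Vaidya, N. (2015). Differentially private distributed optimization. In *International Conference on Distributed Computing and Networking*.

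Huo, W., et al. (2025). Decentralized optimization with amplified privacy via efficient communication. arXiv:2506.07102.

Jin, R., Su, Z., Zhong, C., Zhang, Z., Quek, T., and Dai, H. (2023). Breaking the communication-privacy-accuracy tradeoff with $f$-differential privacy. arXiv:2302.09624.

Koloskova, A., Stich, S., and Jaggi, M. (2019). Decentralized stochastic optimization and gossip algorithms with compressed communication. In *International Conference on Machine Learning*.

Maithripala, M., Qiu, C., and Lin, Z. (2026). Communication-efficient differentially private gradient tracking for distributed optimization via local updates. arXiv:2610.04854.

Nozari, E., Tallapragada, P., and Cortés, J. (2018). Differentially private distributed convex optimization via functional perturbation. *IEEE Transactions on Control of Network Systems*, 5(1).

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

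Wang, Y. and Başar, T. (2023). Quantization enabled privacy protection in decentralized stochastic optimization. *IEEE Transactions on Automatic Control*, 68(7).

Xie, A., Yi, X., Wang, X., Cao, M., and Ren, X. (2023a). Compressed differentially private distributed optimization with linear convergence. arXiv:2304.01779.

Xie, A., Yi, X., Wang, X., Cao, M., and Ren, X. (2023b). Differentially private and communication-efficient distributed nonconvex optimization algorithms. arXiv:2307.16656.
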